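\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\renewcommand{\t}{^{\top}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\inv}{^{-1}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}{\mathrm{TV}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\rate}{\mathcal{R}_n}

\title{Minimax Entrywise Recovery for Approximately Sparse PCA\\ without Sparsistency}
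\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_{2,\infty}$ guarantee of Agterberg and Sulam for sparse PCA assumes that the leading eigenvectors are exactly sparse and that their support can be selected. We remove both assumptions and determine the minimax $\ell_{2,\infty}$ risk up to a factor $n^{o(1)}$. In our model the leading subspace has fixed dimension and has norm at most $\tau\le n^{-c}$ outside some $s\le n^{1-c}$ coordinates. The covariance matrix is bounded, has an eigengap with fixed and known endpoints, and is otherwise arbitrary. The observations are linear images of independent subgaussian variables, and $p/n\to\gamma\in[1,\infty]$ with $p$ at most polynomial in $n$. With $\rho=n^{-1/2}+s/n$, the risk is
\[
\min\Big\{\big(\tau+\sqrt{s/n}\,\big)^{1-\omega}n^{-\omega/2},\ (\tau+\rho)^{1-\omega}\rho^{\omega}\Big\},
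\]
where $\omega\in[0,1]$ is an explicit harmonic measure determined by $\gamma$ and the eigengap. Under exact sparsity, the rate $\rho$ previously obtained for sparsistent algorithms is therefore minimax up to $s=n^{1/(1+\omega)}$, and can be improved beyond that point. When $0<\omega<1$, a dense tail and an unknown support can together be harder, by a power of $n$, than either one alone.
\end{abstract}

\section{INTRODUCTION}
Principal component analysis (PCA) estimates the matrix $U\in\R^{p\times k}$ of leading eigenvectors of a covariance matrix $\Sigma$ from $n$ observations. If $p$ is at least proportional to $n$ and the eigenvalues stay bounded, the sample eigenvectors are inconsistent \citep{johnstone2009}. Below the BBP threshold \citep{baik2005} they are asymptotically orthogonal to their targets \citep{paul2007}. The usual remedy is to assume that most rows of $U$ are zero or small. The minimax rates in Frobenius norm are then well understood, for exact and for approximate sparsity \citep{birnbaum2013,cai2013,vu2013}.

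Principal components are interpreted one variable at a time, so one would also like to control every row of the error. \citet{xie2022} do this in the spiked model. For a general covariance matrix, \citet{agterberg2022} prove that PCA on the selected variables has $\ell_{2,\infty}$ error of order
\begin{equation}\label{eq:as}
\sqrt{k\log(p)/n}+s\log(p)/n .
\end{equation}
Their result assumes that $U$ is incoherent and has $s$ nonzero rows, and that the selection algorithm is \emph{sparsistent}, meaning that it finds exactly these rows. Sparsistency requires all nonzero rows to be large \citep[see][]{lei2015}, so it excludes the small loadings about which one is most uncertain. The debiased estimator of \citet{jankova2021} avoids selection, but needs $s\ll\sqrt n/\log(p)$ and a sparse inverse Hessian. Without sparsity, \citet{koltchinskii2020} estimate single loadings efficiently when the effective rank is $o(n)$. These results leave open how accurately the rows of $U$ can be estimated when the support cannot be found, whether the term $s/n$ is necessary, and how much departure from exact sparsity can be tolerated.

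In this paper we answer these questions, up to factors $n^{o(1)}$, for fixed $k$, a fixed and known eigengap, and $p/n\to\gamma\in[1,\infty]$ with $p$ at most polynomial in $n$. We allow $U$ to have a dense tail of norm $\tau\le n^{-c}$ outside $s\le n^{1-c}$ rows. Theorem~\ref{thm:main} gives the minimax $\ell_{2,\infty}$ risk for all such $s$ and $\tau$. When $\gamma$ is finite and the eigengap is below the BBP threshold, the risk has five phases. Two of them are the two terms of \eqref{eq:as}. The other three have exponents that vary continuously with the eigengap and with $\gamma$.

The closest work in technique is that of \citet{lu2026}. It shows that the minimax exponent for a linear functional in \emph{dense} linear regression with $p\asymp n$ is a harmonic measure of a slit disc. We take from it the slit disc, the use of the two-constants theorem, and the calibration of sample resolvents; see also \citet{mestre2008} and \citet{knowles2017}. What is new here is the interaction of this mechanism with sparsity. The lower bounds of order $s\log(p)/n$ for sparse regression in \citet{caiguo2017} and \citet{javanmard2018} assume $s\ll\sqrt p$, and in that range they do not exceed $n^{-1/2}$ when $p\asymp n$. Our lower bound has to cover $s\gg\sqrt p$, where the presence of a sparse component can be detected. It rests on bounds for derivatives of every fixed order of a rotationally invariant Gaussian experiment (Lemma~\ref{lem:smooth}).

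Section~\ref{sec:model} describes the model and the estimator. Section~\ref{sec:main} states the results, Section~\ref{sec:discussion} discusses them, and Section~\ref{sec:overview} outlines the argument. Complete proofs are in the appendices.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{2\to\infty}$ for the largest row norm, and $\|\cdot\|_{\tv}$ for the total variation of a measure. The set of $p\times k$ matrices with orthonormal columns is $\mathbb O(p,k)$. The loss is
\[
d_{2\to\infty}(\hat U,U):=\min_{O\in\mathbb O(k,k)}\|\hat U-UO\|_{2\to\infty},
\]
where $\hat U$ may be any $p\times k$ matrix. We put $P:=UU\t$. A scalar added to a matrix stands for that multiple of the identity. Throughout,
\[
\eps:=n^{-1/2},\qquad r:=\sqrt{s/n},\qquad \rho:=\eps+r^2,\qquad L:=\lceil\log^2n\rceil .
\]
An event has \emph{overwhelming probability} if it fails with probability $O(n^{-D})$ for every fixed $D$. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if for every fixed $\iota>0$ we have $\|\xi\|\le n^\iota a$ with overwhelming probability, uniformly over the model. Such bounds are preserved by maxima over polynomially many indices. Constants $C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on any parameter that is fixed as $n\to\infty$.

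\section{APPROXIMATELY SPARSE PCA AND SPECTRAL FILTERS}\label{sec:model}
Let $X_1,\dots,X_n\in\R^p$ be independent and centered, with covariance $\Sigma$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_p\ge0$. We normalize the scale so that the \emph{bulk} eigenvalues $\lambda_{k+1},\dots,\lambda_p$ lie in $[0,1]$ and the leading ones lie in $[\lambda,\bar\lambda]$, where $\lambda>1$. We call $U$ \emph{$(s,\tau)$-sparse} if there is a set $J$ of at most $s$ rows with $\|U_{J^c}\|_F\le\tau$. The case $\tau=0$ is ordinary row sparsity.

Our estimator corrects the output of a sparse PCA algorithm. Set aside $L+1$ batches of $\lfloor n/\log^3n\rfloor$ observations each, with sample covariances $\hat\Sigma_0,\dots,\hat\Sigma_L$. The other $n_1=(1-o(1))n$ observations have sample covariance $\hat\Sigma$. A \emph{pilot} is a matrix $V\in\mathbb O(p,k)$, computed from batch $0$, that has at most $s$ nonzero rows and satisfies
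\begin{equation}\label{eq:pilot}
\|VV\t-P\|\prec\tau+r .
\end{equation}
Pilots exist by Lemma~\ref{lem:pilot}. They need not select the correct rows.

The correction applies a function of $\Sigma$ that is close to $1$ at the leading eigenvalues and small on $[0,1]$. Suppose $p/n\to\gamma<\infty$. For constants $\gamma'>\gamma$ and $\eta,\eta_0>0$, let
\[
\mathcal W:=\{w:\Im w\ge\eta,\ \sqrt{\gamma'}\le|w-1|\le1/\eta\},\qquad
\mathcal Z:=\{z:\Im z\ge\eta_0,\ |z|\le1/\eta_0\}.
\]
Put $\hat m(z):=z\inv\{1+n_1\inv\tr\hat\Sigma(z-\hat\Sigma)\inv\}$. For $w\in\mathcal W$, let $\hat z$ minimize $|\hat m(z)-1/w|$ over $\mathcal Z$, and estimate $(w-\Sigma)\inv$ by
\[
\hat G(w):=\frac{\hat z}{w}\,(\hat z-\hat\Sigma)\inv .
\]
A complex measure $\mathfrak c$ on $\mathcal W$ defines a \emph{filter} $f$ and an estimate $\hat F$ of $f(\Sigma)$:
\[
f(t):=\Re\int\frac{d\mathfrak c(w)}{w-t},\qquad \hat F:=\Re\int\hat G(w)\,d\mathfrak c(w).
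\]
Let $\omega$ be the exponent defined in \eqref{eq:omega} below, and fix $\omega'\in(0,\omega)$. Given estimates $\hat\lambda_i\in[\lambda,\bar\lambda]$ and $\delta\in(0,1]$, we call $f$ a \emph{$\delta$-filter} if
\begin{equation}\label{eq:filter}
\max_{[0,1]}|f|\le C_1\delta^{\omega'},\qquad
\|\mathfrak c\|_{\tv}\le M_0:=C_1\delta^{\omega'-1},\qquad
\prod_{i\le k}(t-\hat\lambda_i)^d\ \text{ divides }\ f(t)-1 .
\end{equation}
Divisibility is meant among functions analytic near the real line, and $d:=\lceil6/c_0\rceil$ with $c_0$ from Assumption~\ref{ass:dim}. The constants $\gamma'$, $\eta$ and $C_1\ge1$ come from Lemma~\ref{lem:filter}, and $\eta_0$ comes from Lemma~\ref{lem:resolvent}. Algorithm~\ref{alg} gives the estimator. There $\operatorname{soft}(x,t)$ denotes coordinatewise soft thresholding at level $t$.

\begin{algorithm}[t]
\caption{}\label{alg}
\begin{algorithmic}[1]
\Require A pilot $V$, the parameters of the model, and constants $\omega'<\omega$ and $\iota>0$.
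\State Rotate $V$ so that $V\t\hat\Sigma_0V$ is diagonal with decreasing entries. Project these entries onto $[\lambda,\bar\lambda]$ to get $\hat\lambda_1,\dots,\hat\lambda_k$.
\If{$\tau\ge r$, or the minimum in \eqref{eq:rate} is attained by the first term}
\State Take a $\delta$-filter with $\delta=\eps/(\tau+r)$ and \Return $\hat U=\hat FV(V\t\hat FV)^{-1/2}$.
\Else
\State Take a $\delta$-filter with $\delta=\rho/(\tau+\rho)$, and put $N=I-VV\t$.
\For{each row $j\le p$ and each column $v=V_{\cdot i}$}
\State Put $\hat F_0=\hat F$. For $1\le l\le L$ put $\hat F_l=\hat\Sigma_l/\hat\lambda_i$ and $M_l=1$.
\State Put $a_0=e_j$ and $a_{l+1}=\operatorname{soft}\big(N\hat F_lNa_l,\ n^\iota M_l\eps\|a_l\|\big)$ for $0\le l\le L$.
\State Set $\hat U_{ji}=v_j+\sum_{l=0}^La_l\t N\hat F_lv$.
\EndFor
\State \Return $\hat U$.
\EndIf
\end{algorithmic}
\end{algorithm}

If the inverse square root does not exist, we return $V$. When $\gamma=\infty$ no filter is used. We then return $V$ if $\tau\ge r$, and otherwise run the recursion from $a_1=e_j$ and omit the term $l=0$.

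\section{MAIN RESULTS}\label{sec:main}
The quantities $p$, $s$ and $\tau$ may depend on $n$. All other parameters below are fixed.

\begin{assumption}[Sample Size and Dimension]\label{ass:dim}
The rank $k$ is fixed and $p/n\to\gamma\in[1,\infty]$. For some $c_0,C_0>0$,
\[
p\le n^{C_0},\qquad k+1\le s\le n^{1-c_0},\qquad 0\le\tau\le n^{-c_0}.
\]
\end{assumption}

\begin{assumption}[Approximate Sparsity]\label{ass:sparse}
The matrix $U$ is $(s,\tau)$-sparse.
\end{assumption}

There is no lower bound on the nonzero rows of $U$ and no incoherence condition.

\begin{assumption}[Randomness]\label{ass:random}
We have $X_i=\Sigma^{1/2}Y_i$. The variables $Y_{ij}$ are independent and centered, with variance $1$ and $\E\exp(Y_{ij}^2/K_0^2)\le2$, where $K_0\ge2$.
\end{assumption}

This is the sampling model of \citet{agterberg2022}. It includes Gaussian observations.

\begin{assumption}[Eigenvalues]\label{ass:eig}
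We have $\lambda_{k+1}\le1<\lambda\le\lambda_k\le\lambda_1\le\bar\lambda$.
\end{assumption}

The eigenvalues and eigenvectors of the bulk are otherwise unrestricted. For $\gamma<\infty$ define
\begin{equation}\label{eq:omega}
\omega=\omega(\gamma,\lambda):=\frac{I_\gamma(\min\{\lambda-1,\sqrt\gamma\})}{I_\gamma(\sqrt\gamma)},\qquad
I_\gamma(y):=\int_0^y\frac{dx}{\sqrt{x(x+1)(x+\gamma)}} .
\end{equation}
This function is continuous, is nondecreasing in $\lambda$, and tends to $0$ as $\gamma\to\infty$. We set $\omega(\infty,\lambda):=0$. We have $\omega=1$ exactly when $\lambda$ is at or above the BBP threshold $1+\sqrt\gamma$. For $\gamma=1$ and $\lambda\le2$,
\[
\omega=\frac4\pi\arctan\sqrt{\lambda-1}.
\]

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:dim} holds, let $\rho=n^{-1/2}+s/n$, and define
\begin{equation}\label{eq:rate}
\rate:=\min\Big\{\big(\tau+\sqrt{s/n}\,\big)^{1-\omega}n^{-\omega/2},\ \ (\tau+\rho)^{1-\omega}\rho^{\omega}\Big\}.
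\end{equation}
Then
\[
\inf_{\hat U}\ \sup\ \E\,d_{2\to\infty}(\hat U,U)=n^{o(1)}\,\rate ,
\]
where the supremum is over all distributions that satisfy Assumptions~\ref{ass:sparse}, \ref{ass:random} and \ref{ass:eig}. The same is true if the supremum is restricted to Gaussian distributions.
\end{theorem}

If $\omega=1$, then $\rate=n^{-1/2}$ for all admissible $s$ and $\tau$. If $\gamma=\infty$, then $\rate\asymp n^{-1/2}+s/n+\tau$. For $0<\omega<1$ the five phases are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Regime & Order of $\rate$\\
\hline
$s\le\sqrt n$ and $\tau\le n^{-1/2}$ & $n^{-1/2}$\\
$s\le\sqrt n$ and $\tau\ge n^{-1/2}$; or $\tau\ge\sqrt{s/n}$ & $\tau^{1-\omega}n^{-\omega/2}$\\
$s\ge\sqrt n$ and $\tau\le s/n$ & $\min\{s/n,\ s^{(1-\omega)/2}n^{-1/2}\}$\\
$s\ge\sqrt n$ and $s/n\le\tau\le\sqrt{s/n}$ & $\min\{\tau^{1-\omega}(s/n)^\omega,\ s^{(1-\omega)/2}n^{-1/2}\}$\\
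\hline
\end{tabular}
\end{center}
Setting $\tau=0$ gives the answer for the exactly sparse model.

\begin{corollary}\label{cor:exact}
Under the assumptions of Theorem~\ref{thm:main} with $\tau=0$, the minimax risk is, up to a factor $n^{o(1)}$,
\[
\begin{cases}
n^{-1/2}, & s\le n^{1/2},\\
s/n, & n^{1/2}\le s\le n^{1/(1+\omega)},\\
s^{(1-\omega)/2}\,n^{-1/2}, & s\ge n^{1/(1+\omega)} .
\end{cases}
\]
\end{corollary}

\section{DISCUSSION}\label{sec:discussion}
All comparisons in this section are under our assumptions and up to factors $n^{o(1)}$.

Corollary~\ref{cor:exact} shows that the rate \eqref{eq:as} can be attained without sparsistency or incoherence. Over the whole sparse class, that rate is optimal for $s\le n^{1/(1+\omega)}$ and is suboptimal for larger powers of $n$. For example, take $p=n$ and $\lambda=4/3$, so that $\omega=2/3$. The risk is $s/n$ for $n^{1/2}\le s\le n^{3/5}$ and is $s^{1/6}/\sqrt n$ thereafter. Our lower bound concerns the whole class, and does not apply to the subclass on which the support can be recovered.

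Below the BBP threshold, the parametric rate is fragile. It is attainable if and only if $s\le n^{1/2+o(1)}$ and $\tau\le n^{-1/2+o(1)}$. Refitting is more fragile still, even if $J$ is known. In the family \eqref{eq:family} below, take $\theta=0$, $D=I/2$, $w_1=\tau e$ and $w_2=ce$, where $e$ is a unit vector with equal entries and $c>0$ is a small constant. Every loading outside $J=\{1,2\}$ is $O(\tau/\sqrt p)$ and the second loading is zero. Yet $|\Sigma_{12}|\asymp\tau$, so the leading eigenvector of $\Sigma_{JJ}$ has second entry of order $\tau$. Theorem~\ref{thm:main} shows that an error of order $\tau$ is unavoidable in the worst case if $p/n\to\infty$. If $p\asymp n$ and $s\le\sqrt n$, it can be reduced to $n^{-1/2}+\tau^{1-\omega}n^{-\omega/2}$.

The effects of $s$ and $\tau$ are not additive. Take $\omega=1/2$. With $s=n^{0.6}$ and $\tau=0$ the risk is $n^{-0.4}$. With $s=k+1$ and $\tau=n^{-0.3}$ it is also $n^{-0.4}$. With $s=n^{0.6}$ and $\tau=n^{-0.3}$ it is $n^{-0.35}$.

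Several questions remain. We do not identify logarithmic factors, and we do not treat $\gamma<1$ or growing $k$. The estimator uses $s$, $\tau$ and the endpoints of the eigengap. The pilot of Lemma~\ref{lem:pilot} is an exhaustive search, although any algorithm that satisfies \eqref{eq:pilot} may replace it. Efficient methods for general covariance matrices are studied by \citet{kumar2026}, and computational barriers for $s\gg\sqrt n$ by \citet{wang2016}. We make no claim about the best rate attainable in polynomial time.

\section{OVERVIEW OF THE PROOF OF THEOREM \ref{thm:main}}\label{sec:overview}
The upper bound uses three lemmas, stated under Assumptions~\ref{ass:dim}--\ref{ass:eig}. The first follows the argument of \citet{vu2013}.

\begin{lemma}[Existence of a Pilot]\label{lem:pilot}
Any maximizer of $\tr(V\t\hat\Sigma_0V)$ over $V\in\mathbb O(p,k)$ with at most $s$ nonzero rows satisfies \eqref{eq:pilot}.
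\end{lemma}

The second is a calibrated form of the anisotropic Marchenko--Pastur law \citep{knowles2017,lu2026}. We need it only away from the real axis, where it has a short proof.

\begin{lemma}[Estimation of the Resolvent]\label{lem:resolvent}
Let $\gamma<\gamma'<\infty$ and $\eta>0$, and let $\eta_0$ be small enough. For deterministic unit vectors $a$ and $b$,
\[
\sup_{w\in\mathcal W}\big|a\t\big(\hat G(w)-(w-\Sigma)\inv\big)b\big|\prec\eps .
\]
\end{lemma}

The third is where $\omega$ enters. For $\lambda<1+\sqrt\gamma$, it is the harmonic measure at $\lambda$ of the circle $|w-1|=\sqrt\gamma$ in the disc slit along $[0,1]$; see Appendix~\ref{app:background}.

\begin{lemma}[Existence of Filters]\label{lem:filter}
Let $\gamma<\infty$ and $0<\omega'<\omega$. There are $\gamma'>\gamma$, $\eta>0$ and $C_1\ge1$ such that a $\delta$-filter exists for all $\delta\in(0,1]$ and all $\hat\lambda_1,\dots,\hat\lambda_k\in[\lambda,\bar\lambda]$.
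\end{lemma}

Informally, an entry of $Pv$ is the mass that the spectral measure of $\Sigma$ at the pair $(e_j,v)$ puts above the eigengap. If this measure has total variation $a$ on $[0,1]$, and its Cauchy transform is known on $\mathcal W$ to accuracy $b\le a$, then a filter recovers that mass to accuracy $a^{1-\omega}b^\omega$. Filtering the pilot gives $(a,b)=(\tau+r,\eps)$, which is the first term of \eqref{eq:rate}. Alternatively, the sparse part of the pilot error can be treated by $\ell_1$--$\ell_\infty$ duality, as for the debiased Lasso \citep{javanmard2014}. This removes $r$ from $a$ at the price of adding $r^2$ to $a$ and $b$, and gives the second term. The thresholding recursion in Algorithm~\ref{alg} does this without any sparsity of the inverse Hessian.

The lower bound shows that no combination of the two methods does better. We choose two signed measures $\nu$ and $\nu_1$ on the bulk that imitate the same atom at $\lambda$, with parameters $(a,b)=(r,\eps)$ and $(\max\{\tau,r^2\},r^2)$. A dense tail of the eigenvector carries $\nu_1$, and a sparse random component carries $\nu-\nu_1$. Since $\nu-\nu_1$ nearly annihilates polynomials, the law of the data depends very smoothly on each sparse coordinate once the bulk eigenvectors are rotated at random. We can therefore exchange part of the sparse component for a Gaussian vector by matching moments. After that exchange the data depend on the sign of one loading, to leading order, only through the difference between $\nu$ and the atom, which is too small to detect.

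Moment matching in lower bounds goes back to \citet{lepski1999}. The fact that sparse contamination can imitate a change of mean or variance appears in \citet{caijin2010} and \citet{comminges2021}. Randomly rotated spectral constructions are used by \citet{verzelen2018} and \citet{lu2026}. The $U$-statistics in our smoothness lemma resemble the estimators of \citet{kong2018}, but here they are built from latent variables and represent derivatives of the likelihood.

\begin{thebibliography}{99}\small
\bibitem[Agterberg and Sulam(2022)]{agterberg2022} J.~Agterberg and J.~Sulam. Entrywise recovery guarantees for sparse PCA via sparsistent algorithms. \emph{AISTATS}, 2022. arXiv:2202.04061.
\bibitem[Baik et~al.(2005)]{baik2005} J.~Baik, G.~Ben~Arous, and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.}, 33, 2005.
\bibitem[Birnbaum et~al.(2013)]{birnbaum2013} A.~Birnbaum, I.~M. Johnstone, B.~Nadler, and D.~Paul. Minimax bounds for sparse PCA with noisy high-dimensional data. \emph{Ann. Statist.}, 41, 2013.
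\bibitem[Cai and Guo(2017)]{caiguo2017} T.~T. Cai and Z.~Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.}, 45, 2017.
\bibitem[Cai and Jin(2010)]{caijin2010} T.~T. Cai and J.~Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.}, 38, 2010.
\bibitem[Cai et~al.(2013)]{cai2013} T.~T. Cai, Z.~Ma, and Y.~Wu. Sparse PCA: optimal rates and adaptive estimation. \emph{Ann. Statist.}, 41, 2013.
\bibitem[Comminges et~al.(2021)]{comminges2021} L.~Comminges, O.~Collier, M.~Ndaoud, and A.~B. Tsybakov. Adaptive robust estimation in sparse vector model. \emph{Ann. Statist.}, 49, 2021.
\bibitem[Jankov\'a and van~de Geer(2021)]{jankova2021} J.~Jankov\'a and S.~van~de Geer. De-biased sparse PCA: inference for eigenstructure of large covariance matrices. \emph{IEEE Trans. Inform. Theory}, 67, 2021.
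\bibitem[Javanmard and Montanari(2014)]{javanmard2014} A.~Javanmard and A.~Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.}, 15, 2014.
\bibitem[Javanmard and Montanari(2018)]{javanmard2018} A.~Javanmard and A.~Montanari. Debiasing the Lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.}, 46, 2018.
\bibitem[Johnstone and Lu(2009)]{johnstone2009} I.~M. Johnstone and A.~Y. Lu. On consistency and sparsity for principal components analysis in high dimensions. \emph{J. Amer. Statist. Assoc.}, 104, 2009.
\bibitem[Knowles and Yin(2017)]{knowles2017} A.~Knowles and J.~Yin. Anisotropic local laws for random matrices. \emph{Probab. Theory Related Fields}, 169, 2017.
\bibitem[Koltchinskii et~al.(2020)]{koltchinskii2020} V.~Koltchinskii, M.~L\"offler, and R.~Nickl. Efficient estimation of linear functionals of principal components. \emph{Ann. Statist.}, 48, 2020.
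\bibitem[Kong and Valiant(2018)]{kong2018} W.~Kong and G.~Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018.
\bibitem[Kumar et~al.(2026)]{kumar2026} S.~Kumar, P.~Sarkar, K.~Tian, and P.~Zhang. Combinatorial sparse PCA beyond the spiked identity model. arXiv:2603.02607, 2026.
\bibitem[Lei and Vu(2015)]{lei2015} J.~Lei and V.~Q. Vu. Sparsistency and agnostic inference in sparse PCA. \emph{Ann. Statist.}, 43, 2015.
\bibitem[Lepski et~al.(1999)]{lepski1999} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem[Lu(2026)]{lu2026} J.~Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875, 2026.
\bibitem[Mestre(2008)]{mestre2008} X.~Mestre. Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. \emph{IEEE Trans. Inform. Theory}, 54, 2008.
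\bibitem[Paul(2007)]{paul2007} D.~Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica}, 17, 2007.
\bibitem[Ransford(1995)]{ransford1995} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Verzelen and Gassiat(2018)]{verzelen2018} N.~Verzelen and E.~Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli}, 24, 2018.
\bibitem[Vu and Lei(2013)]{vu2013} V.~Q. Vu and J.~Lei. Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.}, 41, 2013.
\bibitem[Wang et~al.(2016)]{wang2016} T.~Wang, Q.~Berthet, and R.~J. Samworth. Statistical and computational trade-offs in estimation of sparse principal components. \emph{Ann. Statist.}, 44, 2016.
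\bibitem[Xie et~al.(2022)]{xie2022} F.~Xie, J.~Cape, C.~E. Priebe, and Y.~Xu. Bayesian sparse spiked covariance model with a continuous matrix shrinkage prior. \emph{Bayesian Anal.}, 17, 2022.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:main}}
We prove the following two statements. The lemmas they use are proved in Appendix~\ref{app:lemmas}, and standard facts are collected in Appendix~\ref{app:background}.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{ass:dim}--\ref{ass:eig}, for any pilot, the output of Algorithm~\ref{alg} satisfies
\[
d_{2\to\infty}(\hat U,U)\prec n^{\iota+\omega-\omega'}\,\rate .
\]
Here $\omega':=0$ if $\gamma=\infty$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass:dim}, for every fixed $\iota>0$,
\[
\inf_{\hat U}\ \sup\ \p\big(d_{2\to\infty}(\hat U,U)\ge n^{-\iota}\rate\big)\ge\tfrac12-o(1),
\]
where the supremum is over Gaussian distributions that satisfy Assumptions~\ref{ass:sparse} and \ref{ass:eig}.
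\end{theorem}

Projecting each row of $\hat U$ onto the unit ball does not increase the loss and bounds it by $2$. So Theorem~\ref{thm:upper} also bounds the risk. Since $\iota$ and $\omega-\omega'$ can be taken arbitrarily small, the two theorems imply Theorem~\ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:upper}}
\textbf{Preliminary bounds.} By \eqref{eq:pilot}, \eqref{eq:conc} and Weyl's inequality, for each column $v=V_{\cdot i}$,
\begin{equation}\label{eq:eigs}
|\hat\lambda_i-\lambda_i|\prec\tau+r,\qquad \|P(\Sigma-\hat\lambda_i)v\|\prec\tau+r .
\end{equation}
For the second bound, replace $P$ by $VV\t$ and use that $V\t\hat\Sigma_0V$ is diagonal.

Suppose for now that $\gamma<\infty$. Both choices of $\delta$ lie in $[\eps/3,1]$, so $M_0\lesssim\sqrt n$. On the real line $|f^{(d)}|\lesssim M_0$, and $|\hat\lambda_i-\lambda_i|\le n^{-c_0/3}$ with overwhelming probability. Taylor's formula at $\hat\lambda_i$ and \eqref{eq:filter} now show that $F:=f(\Sigma)$ satisfies
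\begin{equation}\label{eq:F}
\|(F-I)P\|\le1/n,\qquad \|F(I-P)\|\le C_1\delta^{\omega'}
\end{equation}
with overwhelming probability. By Lemma~\ref{lem:resolvent}, for unit vectors $a,b$ that depend only on batch $0$,
\begin{equation}\label{eq:Fhat}
a\t(\hat F-F)b\prec M_0\eps .
\end{equation}

\medskip\noindent\textbf{The first branch.} Write
\[
\hat FV-PV=(\hat F-F)V+(F-I)PV+F(I-P)V .
\]
By \eqref{eq:pilot}, \eqref{eq:F} and \eqref{eq:Fhat},
\[
\|\hat FV-PV\|_{2\to\infty}+\|V\t\hat FV-V\t PV\|\prec M_0\eps+\delta^{\omega'}(\tau+r)\asymp(\tau+r)^{1-\omega'}\eps^{\omega'} .
\]
The right side is polynomially small, and $V\t PV=I+O_\prec((\tau+r)^2)$. Hence the same bound holds for the $2\to\infty$ distance from $\hat U$ to $PV(V\t PV)^{-1/2}$, which is $U$ times an orthogonal matrix. If $\tau\ge r$, the first term of \eqref{eq:rate} is at most twice the second. This proves the theorem for the first branch.

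\medskip\noindent\textbf{The second branch.} Now $\tau<r$. Fix a column $v=V_{\cdot i}$ and put $\Delta:=(I-P)v$. Then
\[
\|\Delta\|\prec r,\qquad \|NP\|\prec r,\qquad \|\Delta-N\Delta\|=\|V\t(I-P)v\|\prec r^2 .
\]
Let $J'$ be the union of $J$ and the support of $V$. Outside $J'$ we have $\Delta=-Pv$, so
\begin{equation}\label{eq:Delta}
\|\Delta_{J'}\|_1\prec\sqrt s\,r,\qquad \|\Delta_{(J')^c}\|\le\tau .
\end{equation}
Put $F_0:=F$, and $F_l:=\Sigma/\hat\lambda_i$ for $l\ge1$. Each $F_l$ commutes with $P$ and has bounded norm. Also $\|P(I-F_l)v\|\prec r$, by \eqref{eq:eigs} and \eqref{eq:F}. Apply $N$ to the identity $(I-F_l)v=(I-F_l)\Delta+P(I-F_l)v$. Since $Nv=0$, we obtain
\begin{equation}\label{eq:fixed}
\Delta=-NF_lv+NF_lN\Delta+O_\prec(r^2).
\end{equation}
The norm $b_l:=\|NF_lN\|$ is at most $\|F_l(I-P)\|+C\|NP\|^2$. Thus $b_0\prec\delta^{\omega'}+r^2$, and with overwhelming probability $b_l\le1/\lambda+o(1)$ for all $l\ge1$.

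The vector $a_l$ is independent of the observations in $\hat\Sigma_l$ for $l\ge1$, and $a_0$ is deterministic. By \eqref{eq:Fhat} and \eqref{eq:conc}, with overwhelming probability every entry of $N(\hat F_l-F_l)Na_l$, and the number $a_l\t N(\hat F_l-F_l)v$, is at most $n^\iota M_l\eps\|a_l\|$ in absolute value. On this event each entry of $a_{l+1}$ lies between zero and the corresponding entry of $NF_lNa_l$. Therefore
\[
\|a_{l+1}\|\le b_l\|a_l\|,\quad
\|NF_lNa_l-a_{l+1}\|\le b_l\|a_l\|,\quad
\|NF_lNa_l-a_{l+1}\|_\infty\le2n^\iota M_l\eps\|a_l\| .
\]
Take the inner product of \eqref{eq:fixed} with $a_l$. Using \eqref{eq:Delta} and $\eps\sqrt s\,r=r^2$, we get
\begin{equation}\label{eq:step}
\big|a_l\t\Delta-a_{l+1}\t\Delta+a_l\t N\hat F_lv\big|\prec n^\iota\|a_l\|(M_l\rho+b_l\tau).
\end{equation}
Moreover $\sum_{l\ge1}\|a_l\|\lesssim b_0$ and $\|a_{L+1}\|\le1/n$. Summing \eqref{eq:step} over $l$, and using $v_j-\Delta_j=(Pv)_j$, gives
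\[
|\hat U_{ji}-(Pv)_j|\prec n^\iota\big(M_0\rho+b_0(\tau+\rho)\big)\prec n^\iota(\tau+\rho)^{1-\omega'}\rho^{\omega'} .
\]
Finally, $PV=U(U\t V)$, and $U\t V$ is within $O_\prec(r^2)$ of an orthogonal matrix. This proves the theorem for the second branch.

If $\gamma=\infty$ and $\tau\ge r$, the pilot itself has error $O_\prec(\tau)$. If $\gamma=\infty$ and $\tau<r$, summing \eqref{eq:step} over $l\ge1$ gives the error $O_\prec(n^\iota(\tau+\rho))$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
Appending coordinates of variance zero reduces the case $\gamma=\infty$ to that of a large finite $\gamma$, because $\omega(\gamma,\lambda)\to0$. So let $\gamma<\infty$ and $m:=p-k-1$. We construct covariance matrices on $\R^{2+m}$ with one eigenvalue equal to $\lambda$, and append $k-1$ independent coordinates of variance $\lambda$. The set $J$ will contain the appended coordinates and the first two.

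\medskip\noindent\textbf{A family of covariance matrices.} In this subsection $\eta\in(0,1/4)$ is a new small constant, and $t_0:=1-\eta$. Let $D$ be a symmetric $m\times m$ matrix with spectrum in $[\eta,t_0]$. For a symmetric $2\times2$ matrix $S$ and $W=(w_1,w_2)\in\R^{m\times2}$, put
\begin{equation}\label{eq:family}
\Sigma(S,W):=\begin{pmatrix}S-W\t(\lambda-D)W& W\t(\lambda-D)\\ (\lambda-D)W& D\end{pmatrix}.
\end{equation}
Call $(S,W)$ \emph{admissible} if $\|S-\diag(\lambda,1/2)\|+\|W\|$ is below a small constant. By Weyl's inequality, all eigenvalues of $\Sigma(S,W)$ but the largest then lie in $[\eta/2,1]$. For inadmissible pairs we redefine $\Sigma(S,W):=\diag(\lambda,1/2,D)$. For admissible pairs with
\[
S=S_\theta:=\lambda I-(\lambda-\tfrac12)\begin{pmatrix}\theta^2&-\theta\\-\theta&1\end{pmatrix},
\]
direct multiplication shows that the leading eigenvalue is $\lambda$, with eigenvector proportional to
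\begin{equation}\label{eq:eigvec}
(1,\ \theta,\ w_1+\theta w_2).
\end{equation}

Write the data matrix as $(\bY,\bZ)$, where $\bY$ consists of the first two columns. The \emph{flip} changes the sign of the second variable. It preserves Assumptions~\ref{ass:sparse} and \ref{ass:eig} and changes the sign of $P_{12}$. Suppose a prior has the following properties for some $\theta=\theta_n\in(0,1)$:
\begin{enumerate}
\item[(i)] with probability $1-o(1)$, the assumptions hold and $P_{12}=(1+o(1))\theta$;
\item[(ii)] the marginal law of the data is within total variation $o(1)$ of its flip.
\end{enumerate}
If $d_{2\to\infty}(\hat U,U)<\theta/4$, then $\langle\hat U_{1\cdot},\hat U_{2\cdot}\rangle$ has the sign of $P_{12}$. By (ii), every estimator therefore has error at least $\theta/4$ with probability at least $1/2-o(1)$ at some point of the model. It remains to achieve (i) and (ii) with $\theta/4\ge n^{-\iota}\rate$.

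Fix a small $c>0$ and put $\varsigma:=n^{-c}$. The choice $W=0$, $\theta=\varsigma\eps$ satisfies (i) and (ii), since the Kullback--Leibler divergence is $O(n\theta^2)$. This settles the case $\omega=1$. From now on $\lambda<1+\sqrt\gamma$.

\medskip\noindent\textbf{Two lemmas.} Let $R:=(1-2\eta)\sqrt\gamma$. For a finitely supported signed measure $\mu$ on $\R$, define
\[
\|\mu\|_*:=\max_{0\le j\le L}R^{-j}\Big|\int(t-t_0)^j\,d\mu(t)\Big| .
\]
If $\mu$ is supported in $[\eta,t_0]$, then $\|\mu\|_*\le\|\mu\|_{\tv}$. Put $\lambda_\eta:=1+(\lambda-t_0)/(1-2\eta)$, and take $\eta$ so small that $\lambda_\eta<1+\sqrt\gamma$. The exponent $\omega_\eta:=\omega(\gamma,\lambda_\eta)$ tends to $\omega$ as $\eta\to0$. We write $\delta_t$ for the point mass at $t$.

\begin{lemma}[Imitation of an Atom]\label{lem:atom}
Let $a,b>0$ and $0\le\vartheta\le a^{1-\omega_\eta}b^{\omega_\eta}$. There is a signed measure $\nu$ on $[\eta,t_0]$ with at most $L+2$ atoms such that $\|\nu\|_{\tv}\le a$ and $\|\nu-\vartheta\delta_\lambda\|_*\le b$.
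\end{lemma}

The matrices $D$ that we use have a spectral decomposition
\begin{equation}\label{eq:D}
D=\sum_{t\in\mathcal T}tP_t,\qquad t_0\in\mathcal T\subset[\eta,t_0],\qquad |\mathcal T|\le2L+5,
\end{equation}
in which $P_t$ has rank $m_t=\lfloor m/\log^3n\rfloor$ for $t\ne t_0$. We put $h_t:=m_t/m$, and note that $h_{t_0}\to1$. Given a matrix $A$ with $m$ rows and orthonormal columns $A_e$, define for $a,b\in\{1,2\}$ the measures
\begin{equation}\label{eq:mu}
\mu_{ab}:=\sum_{t\in\mathcal T}(\lambda-t)(w_a\t P_tw_b)\,\delta_t-S_{ab}\,\delta_\lambda,\qquad
\mu'_{ae}:=\sum_{t\in\mathcal T}(\lambda-t)(w_a\t P_tA_e)\,\delta_t .
\end{equation}
Call a measure \emph{$\kappa$-small} if $\|\mu\|_*\le\kappa\eps$ and $\|\mu\|_{\tv}\le n$.

\begin{lemma}[Smoothness of the Invariant Experiment]\label{lem:smooth}
Fix $D$ as in \eqref{eq:D}, and fix $A$ with at most five columns and $A\t P_{t_0}A\succcurlyeq I/2$. Let $z\mapsto(S(z),W(z))$ be a smooth admissible path and let $\kappa\in[1/n,1]$. For a measurable $\phi$ with $|\phi|\le1$, put $\Psi(z):=\E_z\phi(\bY,\bZ A,\bZ\bZ\t)$.
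\begin{enumerate}
\item[(a)] If the first derivatives of the measures \eqref{eq:mu} are $\kappa$-small at $z$, then $|\Psi'(z)|\le C\kappa$.
\item[(b)] If also the path is affine and the second derivatives are $\kappa$-small, then $|\Psi^{(\ell)}(z)|\le C_\ell\kappa^{\ell/2}$ for every fixed $\ell\ge1$.
\end{enumerate}
\end{lemma}

We apply this lemma to arbitrary tests as follows. Suppose that the prior law of $(D,W)$ is invariant under $(D,W)\mapsto(ODO\t,OW)$ for every orthogonal $O$ with $OA=A$. Then the mean of a test $\phi(\bY,\bZ)$ equals the mean of its average $\int\phi(\bY,\bZ O)\,dO$ over this group. The average is a function of $(\bY,\bZ A,\bZ\bZ\t)$. We call this \emph{symmetrizing around $A$}.

\medskip\noindent\textbf{The prior.} Put $s_0:=n^{-2c}s$ and $r_0:=\sqrt{s_0/n}$. There are two cases.

\emph{Case A: $s_0\le\sqrt n$ or $\tau\ge r_0$.} Here $\rate\lesssim n^{2c}(\tau+\eps)^{1-\omega}\eps^\omega$. If $\tau\le\eps$, the choice $W=0$ above suffices. Otherwise put $\bar\tau:=\tau$ and $\vartheta:=\tau^{1-\omega_\eta}\eps^{\omega_\eta}$. Take $\nu=\nu_1$ from Lemma~\ref{lem:atom} with $(a,b)=(\tau,\eps)$, and put $\nu_2:=0$.

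\emph{Case B: $s_0>\sqrt n$ and $\tau<r_0$.} Put $\bar\tau:=\max\{\tau,r_0^2\}$ and
\[
\vartheta:=\min\big\{r_0^{1-\omega_\eta}\eps^{\omega_\eta},\ \bar\tau^{1-\omega_\eta}r_0^{2\omega_\eta}\big\}.
\]
Take $\nu$ and $\nu_1$ from Lemma~\ref{lem:atom} with $(a,b)=(r_0,\eps)$ and $(\bar\tau,r_0^2)$ respectively. Put $\nu_2:=\nu-\nu_1$.

In both cases $\bar\tau\ge\vartheta\gtrsim n^{-2c-|\omega_\eta-\omega|}\rate$, and
\begin{equation}\label{eq:nus}
\|\nu-\vartheta\delta_\lambda\|_*\le\eps,\qquad \|\nu_1\|_{\tv}\le\bar\tau,\qquad \|\nu_2\|_{\tv}\le2r_0,\qquad \|\nu_2\|_*\le2r_0^2 .
\end{equation}
Let $\mathcal T$ consist of $t_0$ and the atoms of $\nu$ and $\nu_1$. Let $D$ be a uniformly random rotation of a matrix of the form \eqref{eq:D}. For $t\in\mathcal T$ put
\[
f_1(t):=\frac{\nu_1(\{t\})}{\bar\tau(\lambda-t)h_t},\qquad f_2(t):=\frac{\nu_2(\{t\})}{r_0(\lambda-t)h_t}.
\]
Both functions are $O(\log^3n)$.

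Let $\ell:=\lceil10/c\rceil$. Since Vandermonde matrices are invertible, there are signed measures $\sigma_1,\sigma_2$ on $\{1,\dots,\ell\}$ with $\int x^j\,d\sigma_i(x)=\mathbf 1\{j=i\}$ for $1\le j\le\ell$. Write $\CP(\sigma)$ for the compound Poisson law with jump intensity $\sigma\ge0$. Its $j$th cumulant is $\int x^j\,d\sigma$. Take independent random vectors in $\R^m$, independent of $D$, with i.i.d.\ entries distributed as follows:
\[
g_1,g_2,g_1',g_2'\sim N(0,1),\qquad \alpha\sim\CP(r_0^2\sigma_2^+),\qquad \alpha',\alpha''\sim\CP(r_0^2\sigma_2^-),\qquad \beta\sim\CP(n^cr_0^2|\sigma_1|).
\]
In Case A, set all of them except $g_1$ and $g_1'$ to zero. The prior takes $S=S_\theta$ with $\theta:=\varsigma^2\vartheta/(\lambda-\frac12)$, and
\begin{equation}\label{eq:prior}
w_1:=\frac{\varsigma}{\sqrt m}\big(\bar\tau g_1+\alpha+\alpha'+\beta\big),\qquad
w_2:=\frac{\varsigma}{\sqrt m}\Big(f_1(D)g_1+\frac1{r_0}f_2(D)(\alpha-\alpha')\Big).
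\end{equation}
All entries of the random vectors are $O_\prec(1)$. With overwhelming probability, $\alpha,\alpha',\alpha''$ have $O(s_0)$ nonzero entries and $\beta$ has $O(n^cs_0)$. Hence $\|W\|\prec\varsigma$. Steps 1 and 2 below prove (ii), and Step 3 deals with (i).

\medskip\noindent\textbf{Step 1: exchanging a sparse vector for a Gaussian one.} This step is needed only in Case B. We show that replacing $\alpha$ by $\alpha''+r_0g_2$ changes the law of the data by $o(1)$. By the choice of $\sigma_2$, the entries of these two vectors have the same first $\ell$ cumulants, and so the same first $\ell$ moments. We replace the entries one at a time.

At stage $i$ the hybrid vector is $\hat\alpha+ze_i$, where $\hat\alpha_i=0$ and $z$ is the entry being replaced. Condition on $\hat\alpha,\alpha',\beta,g_1$. Let $A$ be an orthonormal basis for the span of these vectors and $e_i$. It does not depend on $z$, and we may symmetrize around it. By \eqref{eq:haar}, $A\t P_{t_0}A\succcurlyeq I/2$ with overwhelming probability. The path is affine in $z$, with $S$ constant and
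\[
\dot w_1=\frac{\varsigma}{\sqrt m}e_i,\qquad \dot w_2=\frac{\varsigma}{r_0\sqrt m}f_2(D)e_i .
\]
Let $|z|\le L$. Each $P_t\dot w_a$ is $P_te_i$ times a scalar of size $O_\prec(\varsigma s_0^{-1/2})$. Each $P_tw_a$ is $P_t$ applied to a vector that is independent of $D$, has norm $O_\prec(\varsigma)$, and has $i$th entry $O_\prec(\varsigma s_0^{-1/2})$. By \eqref{eq:haar}, $e_i\t P_tw_a\prec\varsigma s_0^{-1/2}$. Since $s_0>\sqrt n$, it follows that
\[
\|\dot\mu_{ab}\|_{\tv}+\|\ddot\mu_{ab}\|_{\tv}\prec\varsigma^2/s_0\le\varsigma^2\eps .
\]
Also $\|\dot\mu'_{1e}\|_{\tv}\prec\varsigma\eps$ and $\ddot\mu'_{ae}=0$. For the remaining measure, \eqref{eq:haar} and the definition of $f_2$ give
\[
\Big\|\dot\mu'_{2e}-\frac{\varsigma\,e_i\t A_e}{r_0^2\sqrt m}\,\nu_2\Big\|_{\tv}\prec\varsigma\eps .
\]
The last bound in \eqref{eq:nus} now yields $\|\dot\mu'_{2e}\|_*\prec\varsigma\eps$.

With overwhelming probability, all these derivatives are therefore $\varsigma^{1/2}$-small throughout $|z|\le L$. On that event, which does not involve $z$, Lemma~\ref{lem:smooth}(b) gives $|\Psi^{(j)}|\lesssim\varsigma^{j/4}$ for $1\le j\le\ell$. In particular $|\Psi^{(\ell)}|\le n^{-2}$. By \eqref{eq:swap}, one replacement changes the mean of any test by $O(n^{-2})$. The $m$ replacements together change it by $O(1/n)$.

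\medskip\noindent\textbf{Step 2: reversing the sign.} After Step 1,
\[
w_1=\frac{\varsigma}{\sqrt m}\big(\bar\tau g_1+r_0g_2+\alpha''+\alpha'+\beta\big).
\]
Keep $w_1$ and the diagonal of $S$ fixed. For $z\in[0,\pi]$ put $g_i(z):=g_i\cos z+g_i'\sin z$ and
\[
S_{12}(z):=\varsigma^2\vartheta\cos z,\qquad
w_2(z):=\frac{\varsigma}{\sqrt m}\Big(f_1(D)g_1(z)+f_2(D)g_2(z)+\frac1{r_0}f_2(D)(\alpha''-\alpha')\Big).
\]
At $z=0$ this is the prior obtained in Step 1. At $z=\pi$ it is the flip of that prior, because $\alpha'$ and $\alpha''$ are exchangeable.

Condition on $\alpha',\alpha'',\beta$, and symmetrize around an orthonormal basis $A$ of their span. Again $A\t P_{t_0}A\succcurlyeq I/2$ with overwhelming probability. A standard Gaussian vector $g$ independent of $(D,x)$ satisfies $g\t P_tg/m=h_t+O_\prec(\eps)$ and $g\t P_tx\prec\|x\|$. Therefore, uniformly in $z$,
\[
\big\|\dot\mu_{12}+\varsigma^2\sin z\,(\nu_1+\nu_2-\vartheta\delta_\lambda)\big\|_{\tv}
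+\|\dot\mu_{22}\|_{\tv}+\|\dot\mu'_{2e}\|_{\tv}\prec\varsigma\eps .
\]
For $\dot\mu_{22}$ we used that $\dot g_i(z)$ is independent of $g_i(z)$. The measures $\mu_{11}$ and $\mu'_{1e}$ are constant. Since $\nu_1+\nu_2=\nu$, the first bound in \eqref{eq:nus} shows that all first derivatives are $\varsigma^{1/2}$-small with overwhelming probability. Integrating Lemma~\ref{lem:smooth}(a) over $[0,\pi]$ shows that the laws at the two endpoints differ by $o(1)$. Together with Step 1, this proves (ii) for the prior \eqref{eq:prior}.

\medskip\noindent\textbf{Step 3: enforcing sparsity.} Under \eqref{eq:prior}, the last block of the eigenvector \eqref{eq:eigvec} is
\[
\frac{\varsigma}{\sqrt m}(\alpha+\alpha'+\beta+y),\qquad
y:=\bar\tau g_1+\theta\Big(f_1(D)g_1+\frac1{r_0}f_2(D)(\alpha-\alpha')\Big).
\]
This block has norm $O_\prec(\varsigma)$, so $P_{12}=(1+o(1))\theta$. In Case B the vector $\alpha+\alpha'+\beta$ has $O(n^{-c}s)\le s-k-1$ nonzero entries, and in Case A it vanishes. Since $\theta\le\bar\tau$, we have $\|\varsigma y/\sqrt m\|\prec\varsigma\bar\tau$. Thus (i) holds whenever $\bar\tau=\tau$.

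It remains to treat Case B with $\tau<\bar\tau=r_0^2$. We modify $\beta$ so that the eigenvector becomes exactly sparse. Note that $y$ does not depend on $\beta$. Condition on everything except $\beta$. For each $i$ with $|y_i|\le n^cr_0^2$, replace $\beta_i$ by
\[
-y_i+\zeta_i,\qquad \zeta_i\sim\CP\big(n^cr_0^2|\sigma_1|+y_i\sigma_1\big)\ \text{ independently}.
\]
This intensity is nonnegative, and the first $\ell$ cumulants of $\beta_i$ are unchanged. By \eqref{eq:haar}, $y_i\prec r_0^2$ whenever $\alpha_i=\alpha_i'=0$. So with overwhelming probability all such entries are replaced. The last block of the eigenvector is then supported where $\alpha$, $\alpha'$ or $\zeta$ is nonzero, which is a set of size $O(n^{-c}s)$. Hence the modified prior satisfies (i), even with $\tau=0$.

To see that (ii) is preserved, replace the entries one at a time, conditioning on all other variables including $D$. The matrix \eqref{eq:family} is a polynomial in the entry $z$, and it moves by $O(\eps)$ in Frobenius norm over complex $|z|\le1/\varsigma$. For a complex symmetric precision matrix $\Omega_1+i\Omega_2$ with $\Omega_1\succcurlyeq I/C$, the Gaussian density of $n$ observations has $L^1$ norm
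\[
\big(|\det(\Omega_1+i\Omega_2)|/\det\Omega_1\big)^{n/2}\le\exp\big(C'n\|\Omega_2\|_F^2\big).
\]
So the mean $\Psi(z)$ of any test extends to a holomorphic function of size $O(1)$ on $|z|\le1/\varsigma$. Cauchy's estimates give $|\Psi^{(j)}|\lesssim\varsigma^j$ on $[-L,L]$. By \eqref{eq:swap}, the $m$ replacements change the law of the data by $O(1/n)$.

In all cases we have obtained (i) and (ii) with $\theta\gtrsim n^{-4c-|\omega_\eta-\omega|}\rate$. Taking $c$ and $\eta$ small completes the proof. \qed

\section{Proofs of Intermediate Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:pilot}}
For any orthogonal projection $Q$ of rank $k$,
\[
\tr\Sigma(P-Q)=\tr\Sigma P(I-Q)-\tr\Sigma(I-P)Q,\qquad
\tr P(I-Q)=\tr(I-P)Q=\tfrac12\|P-Q\|_F^2 .
\]
So $\tr\Sigma(P-Q)$ lies between $\frac{\lambda-1}2\|P-Q\|_F^2$ and $\frac{\bar\lambda}2\|P-Q\|_F^2$. Let $Q^*$ project onto the range of the matrix obtained from $U$ by setting the rows in $J^c$ to zero. It has rank $k$, and $\|P-Q^*\|_F\le\sqrt2\tau$. The matrix $VV\t-Q^*$ has rank at most $2k$ and at most $2s$ nonzero rows and columns. By optimality of $V$ and \eqref{eq:conc},
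\[
\frac{\lambda-1}2\|P-VV\t\|_F^2\le\bar\lambda\tau^2+\tr(\hat\Sigma_0-\Sigma)(VV\t-Q^*)
\le\bar\lambda\tau^2+O_\prec(r)\big(\|P-VV\t\|_F+\tau\big).
\]
Solving this inequality gives \eqref{eq:pilot}. \qed

\subsection{Proof of Lemma \ref{lem:resolvent}}
Write $n$ for $n_1$, so that still $p/n\to\gamma$. For $z\in\mathcal Z$ let $G:=(z-\hat\Sigma)\inv$, and let $G_i$ be the same matrix with the term $X_iX_i\t/n$ removed from $\hat\Sigma$. Define
\[
q_i:=z\big(1-X_i\t G_iX_i/n\big),\qquad q=q(z):=z\big(1-\E\tr(\Sigma G)/n\big).
\]
Since $\Im\{z/(z-x)\}\le0$ for $x\ge0$, both $\Im q_i$ and $\Im q$ are at least $\eta_0$. Also $|q|\le C$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:sm}
G-G_i=\frac{z}{nq_i}G_iX_iX_i\t G_i,\qquad GX_i=\frac z{q_i}G_iX_i,\qquad \hat m(z)=\frac1n\sum_i\frac1{q_i}.
\end{equation}
All $L^\nu$ bounds below hold for every fixed $\nu\ge2$. By the first identity, $a\t(G-G_i)b$ is $O(1/n)$ in $L^\nu$. Burkholder's inequality then shows that $a\t(G-\E G)b$ is $O(\eps)$ in $L^\nu$. Averaging over an eigenbasis of $\Sigma$ gives the same two bounds for $\tr\Sigma(G-G_i)/n$ and $\tr\Sigma(G-\E G)/n$. With the Hanson--Wright inequality, we conclude that $q_i-q$, and hence $\hat m(z)-1/q$, is $O(\eps)$ in $L^\nu$.

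Next, $zG-I=G\hat\Sigma=n\inv\sum_i(z/q_i)G_iX_iX_i\t$. Take the expectation of a bilinear form of this identity. Replace $q_i$ by $q$, use the independence of $G_i$ and $X_i$, and then replace $G_i$ by $G$. We obtain $z\E G-I=(z/q)(\E G)\Sigma+O(\eps)$ in spectral norm, that is,
\begin{equation}\label{eq:EG}
z\E G=q(q-\Sigma)\inv+O(\eps).
\end{equation}
The functions $G$, $\hat m$ and $q$ are Lipschitz on $\mathcal Z$ with deterministic constants. Markov's inequality and a grid therefore give
\begin{equation}\label{eq:unif}
\sup_{z\in\mathcal Z}\Big\{\big|a\t\big(zG-q(q-\Sigma)\inv\big)b\big|+|\hat m(z)-1/q|\Big\}\prec\eps .
\end{equation}

It remains to show that each $w\in\mathcal W$ is close to a value of $q$. Put
\[
\mathsf z(w):=w+\frac1n\sum_j\frac{w\lambda_j}{w-\lambda_j},\qquad
\varphi(w):=\frac1n\sum_j\frac{\lambda_j^2}{|w-\lambda_j|^2},
\]
so that $\Im\mathsf z(w)=(1-\varphi(w))\Im w$. By \eqref{eq:EG} and the definition of $q$, we have $z=\mathsf z(q(z))+O(\eps)$. For $w\in\mathcal W$ and $t\in[0,1]$,
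\[
|w-t|\ge\sqrt{\gamma'}-(1-t)\ge t\sqrt{\gamma'} .
\]
The $k$ leading eigenvalues contribute $O(1/n)$ to $\varphi(w)$, so $\varphi(w)\le\gamma/\gamma'+o(1)$. Thus $z:=\mathsf z(w)$ lies in $\mathcal Z$ if $\eta_0$ is small. For this $z$ we have $\Im\mathsf z(q)>0$, and hence $\varphi(q)<1$. By the Cauchy--Schwarz inequality,
\[
O(\eps)=|\mathsf z(w)-\mathsf z(q)|=|w-q|\,\Big|1-\frac1n\sum_j\frac{\lambda_j^2}{(w-\lambda_j)(q-\lambda_j)}\Big|\ge|w-q|\big(1-\sqrt{\varphi(w)}\big).
\]
So $q(z)=w+O(\eps)$. By \eqref{eq:unif} and the definition of $\hat z$, it follows that $|q(\hat z)-w|\prec\eps$, uniformly in $w\in\mathcal W$. Evaluating \eqref{eq:unif} at $\hat z$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:filter}}
Choose $\gamma<\gamma'<\gamma''$ with $\omega(\gamma'',\lambda)>\omega'$. Let $h=h_{\gamma''}$ be the harmonic measure of Appendix~\ref{app:background}, extended by $1$ outside its disc. Choose a contour $\mathcal C$ in $\{\Re w>1\}$ that surrounds $[\lambda,\bar\lambda]$, and $\eta'>0$, such that $(1-\eta')(h-\eta')\ge\omega'$ on $\mathcal C$. Let $\mathcal A$ be a closed annulus centered at $1$, with inner radius $\sqrt{\gamma''}$ and outer radius large enough to enclose $\mathcal C$. Take $\eta$ so small that every circle of radius $\sqrt{\gamma''}-\sqrt{\gamma'}$ centered in $\mathcal A$ lies, except for a fraction $\eta'$ of its length, in $\mathcal W$ or its complex conjugate.

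Put $\chi(t):=\prod_i(t-\hat\lambda_i)^d$. Let $\mathcal K$ be the set of residues modulo $\chi$ of filters with $\max_{[0,1]}|f|\le1$ and $\delta\|\mathfrak c\|_{\tv}\le1$. This is a symmetric convex subset of the finite-dimensional space $\R[t]/(\chi)$. We must show that $1\in C_1\delta^{\omega'}\mathcal K$. By the separation theorem, it suffices to prove $|\mathcal L(1)|\lesssim\delta^{\omega'}$ for every linear functional $\mathcal L$ with $|\mathcal L|\le1$ on $\mathcal K$.

Such a functional has the form $\mathcal L(f)=\frac1{2\pi i}\oint f\psi/\chi$, where $\psi$ is a real polynomial of degree less than $kd$ and the contour runs closely around $[\lambda,\bar\lambda]$. It satisfies $|\mathcal L(f)|\le\max\{\max_{[0,1]}|f|,\ \delta\|\mathfrak c\|_{\tv}\}$ for all filters. By the Hahn--Banach theorem, there is a signed measure $\nu$ on $[0,1]$ with $\|\nu\|_{\tv}\le1$ and $|\mathcal L(f)-\int f\,d\nu|\le\delta\|\mathfrak c\|_{\tv}$. Taking $\mathfrak c$ to be a unimodular multiple of a point mass shows that
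\[
\Phi(w):=\frac{\psi(w)}{\chi(w)}-\int\frac{d\nu(t)}{w-t}
\]
satisfies $|\Phi|\le\delta$ on $\mathcal W$, and by symmetry on its conjugate.

In particular $\psi=O(1)$ on $\mathcal W$, so its coefficients are $O(1)$. The function $\chi\Phi$ is therefore holomorphic off $[0,1]$ and is $O(1)$ on each compact set disjoint from $[0,1]$. The sub-mean-value inequality for $\log|\chi\Phi|$, on the circles chosen above, gives $|\chi\Phi|\lesssim\delta^{1-\eta'}$ on $\mathcal A$. The maximum principle on $\{\eta'<h<1\}$ then gives
\[
|\chi\Phi|\lesssim\delta^{(1-\eta')(h-\eta')}
\]
on that set, and this bound also holds on $\mathcal A$. Hence $|\Phi|\lesssim\delta^{\omega'}$ on $\mathcal C$, where $|\chi|$ is bounded below. Since $\mathcal L(1)=\frac1{2\pi i}\oint_{\mathcal C}\Phi$, the proof is complete. \qed

\subsection{Proof of Lemma \ref{lem:atom}}
Let $\mathsf m(t):=(((t-t_0)/R)^j)_{0\le j\le L}\in\R^{L+1}$, and consider the compact convex set
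\[
\mathcal K:=a\operatorname{conv}\{\pm\mathsf m(t):t\in[\eta,t_0]\}+b\,[-1,1]^{L+1}.
\]
For $x\in\R^{L+1}$ put $\psi(t):=x\t\mathsf m(t)$. The support function of $\mathcal K$ at $x$ is
\[
a\max_{[\eta,t_0]}|\psi|+b\|x\|_1\ \ge\ \Big(a\max_{[\eta,t_0]}|\psi|\Big)^{1-\omega_\eta}\Big(b\max_{|w-t_0|=R}|\psi|\Big)^{\omega_\eta}\ \ge\ \vartheta|\psi(\lambda)| .
\]
The last inequality is \eqref{eq:twoconst} after the change of variable $w\mapsto1+(w-t_0)/(1-2\eta)$. Hence $\vartheta\,\mathsf m(\lambda)\in\mathcal K$. Carath\'eodory's theorem bounds the number of atoms. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}
We differentiate the characteristic function of $(\bY,\bZ A,\bZ\bZ\t)$ and recognize the result as the Fourier transform of a measure with small total variation.

\medskip\noindent\textbf{The characteristic function.} The rows of $\bZ$ are $N(0,D)$, and $\bY=\bZ B+\bE\Gamma^{1/2}$. Here $\bE$ is an independent $n\times2$ standard Gaussian matrix, and
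\[
B=D\inv(\lambda-D)W,\qquad \Gamma=S-\lambda W\t D\inv(\lambda-D)W\succcurlyeq I/4 .
\]
Let $\Xi=(\xi_1,\xi_2)$ and $\Xi'=(\xi'_e)$ be real matrices with $n$ rows, and let $T$ be a real symmetric $n\times n$ matrix. Put
\[
\mathsf e:=\exp\Big(i\tr\Xi\t\bY+i\tr\Xi'^{\top}\bZ A+\frac i2\tr T\bZ\bZ\t\Big),\qquad
K_t:=iT(I-itT)\inv,\qquad K:=K_{t_0}.
\]
For a random quantity $\mathcal U$ write $\langle\mathcal U\rangle:=\E[\mathcal U\mathsf e]/\E\mathsf e$. The weight $\mathsf e$ factorizes over $\bE$ and the vectors $\bZ o$, where $o$ runs through any orthonormal eigenbasis of $D$. Under $\langle\cdot\rangle$ these variables therefore have the moments of independent Gaussians. The matrix $\bE$ has mean $i\Xi\Gamma^{1/2}$ and identity covariance. If $Do=to$, then $\bZ o$ has covariance $C_t:=t(I-itT)\inv$ and mean $iC_t(\Xi B\t+\Xi'A\t)o$. The same Gaussian integrals give
\[
\E\mathsf e=e^{-\mathcal Q/2}\prod_t\det(I-itT)^{-m_t/2},\qquad
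\mathcal Q=\tr\Xi\Gamma\Xi\t+\sum_t\tr\big[C_t(\Xi B\t+\Xi'A\t)P_t(\Xi B\t+\Xi'A\t)\t\big].
\]
Use the identity
\[
\frac{(\lambda-t)^2}{t^2}C_t-\frac{\lambda(\lambda-t)}t=-(\lambda-t)\big(I-(\lambda-t)K_t\big).
\]
Up to a term that does not depend on $z$, it gives
\begin{equation}\label{eq:Q}
\mathcal Q=-\sum_{a,b}\int\xi_a\t\big(I-(\lambda-t)K_t\big)\xi_b\,d\mu_{ab}(t)
+2\sum_{a,e}\int\xi_a\t(I-itT)\inv\xi_e'\,d\mu_{ae}'(t).
\end{equation}

\medskip\noindent\textbf{Expansion into monomials.} Fix $z$. Let $v_e$ be the columns of $P_{t_0}A(A\t P_{t_0}A)\inv$; they have bounded norm. Put
\[
\zeta_e:=(I-it_0T)\inv(\xi_e'+\Xi B\t v_e),
\]
so that $\langle\bZ v_e\rangle=it_0\zeta_e$. We have
\begin{align*}
(I-itT)\inv\xi_e'&=\big(I+(t-t_0)K_t\big)\big(\zeta_e-(I+t_0K)\Xi B\t v_e\big),\\
K_t&=\sum_{j=0}^{L-1}(t-t_0)^jK^{j+1}+(t-t_0)^LK^LK_t .
\end{align*}
The second line follows by iterating $K_t=K+(t-t_0)KK_t$. Substitute both lines into \eqref{eq:Q}, after differentiating the measures. Suppose the differentiated measures are $\kappa$-small. Then the corresponding derivative of $\mathcal Q$ is a linear combination of monomials of two kinds, with $\zeta,\zeta'\in\{\xi_1,\xi_2\}\cup\{\zeta_e\}$:
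\begin{itemize}
\item \emph{main monomials} $\zeta\t K^j\zeta'$ with $0\le j\le L+1$, whose coefficients are $O(R^j\kappa\eps)$;
\item \emph{remainders} $\zeta\t K^jK_t\zeta'$ with $j\in\{L,L+1\}$ and $t\in\mathcal T\setminus\{t_0\}$, whose coefficients have total absolute value $O(nR^L)$.
\end{itemize}
The atom at $\lambda$ contributes no remainder, because of the factor $\lambda-t$ in \eqref{eq:Q}.

\medskip\noindent\textbf{Representing a product of monomials.} Put $R_1:=(1-3\eta/2)\sqrt\gamma$, so that $R<R_1<t_0\sqrt\gamma$. Consider a product of $l\le\ell$ monomials. Let $l'$ be the number of remainders among them, and let $j$ be the total power of $K$. We claim that the product equals $\langle\mathcal U\rangle$ for a random variable $\mathcal U$, not depending on $(\Xi,\Xi',T)$, with
\begin{equation}\label{eq:claim}
\E|\mathcal U|^2\le C_\ell\,n^{l+l'}R_1^{-2j}.
\end{equation}

Call a unit eigenvector $o$ of $D$ \emph{free} if it is orthogonal to the columns of $W$ and $A$. It is then also orthogonal to those of $B$. The eigenspace of $t$ contains at least $m_t-7$ orthonormal free vectors. For a free $o$ with eigenvalue $t$, put
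\[
H_o:=t\inv\big(t\inv\bZ oo\t\bZ\t-I\big).
\]
Then $\langle H_o\rangle=K_t$. Under the true law, $\E H_o=0$ and
\begin{equation}\label{eq:cov}
\E\big[(H_o)_{xy}(H_o)_{x'y'}\big]=t^{-2}\big(\mathbf 1\{x=x',y=y'\}+\mathbf 1\{x=y',y=x'\}\big).
\end{equation}
Reserve five free vectors with eigenvalue $t_0$, and in their span choose $\tilde v_e$ with the same Gram matrix as the $v_e$. Let $\tilde\bE$ be an auxiliary independent copy of $\bE$. Represent $\xi_a$ by the $a$th column of $-i(\bE+i\tilde\bE)\Gamma^{-1/2}$, and represent $\zeta_e$ by $-it_0\inv\bZ(v_e+i\tilde v_e)$. Under $\langle\cdot\rangle$ these random vectors have means $\xi_a$ and $\zeta_e$, and all their bilinear covariances vanish. So the $\langle\cdot\rangle$-mean of any polynomial in them is that polynomial evaluated at the means. Under the true law they are jointly circular complex Gaussian vectors, and their Hermitian covariances are bounded multiples of $I$.

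Represent each factor $K_t$ with $t\ne t_0$ by $H_o$, using a different free vector for each occurrence. Take $m_0:=m_{t_0}-12$ further orthonormal free vectors with eigenvalue $t_0$. Represent the $j$ factors $K$ by $H_{o_1},\dots,H_{o_j}$, and average over all $(m_0)_j:=m_0(m_0-1)\cdots(m_0-j+1)$ ordered choices of distinct vectors among them. This defines $\mathcal U$. By factorization, $\langle\mathcal U\rangle$ is the given product.

To bound $\E\,\mathcal U\bar{\mathcal U}$, write out all matrix products. Each matrix has two index slots and each vector has one. The $2M$ slots of $\mathcal U$, where $M:=j+l+l'$, are paired by a perfect matching $\mathfrak m$ that records the $M$ summation indices. The same holds for $\bar{\mathcal U}$. A term has nonzero mean only if the two copies use the same set of free vectors. By \eqref{eq:cov} and Wick's formula,
\[
\E|\mathcal U|^2\le\frac{C_\ell\,t_0^{-2j}}{(m_0)_j}\sum_{\mathfrak s}n^{\operatorname{cyc}(\mathfrak m,\,\mathfrak s\inv\mathfrak m)} .
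\]
Here $\mathfrak s$ runs over the bijections from the slots of $\mathcal U$ to those of $\bar{\mathcal U}$ that send matrices to matrices and vectors to vectors, and $\operatorname{cyc}$ counts the cycles in the union of two matchings. Two bijections with the same $\mathfrak s\inv\mathfrak m$ differ by an automorphism of a disjoint union of $l$ paths. So each matching arises from at most $2^ll!$ bijections. Wick's formula for $g\sim N(0,I_n)$ evaluates the sum over all perfect matchings:
\[
\sum_{\mathfrak m'}n^{\operatorname{cyc}(\mathfrak m,\mathfrak m')}=\E\|g\|^{2M}=n(n+2)\cdots(n+2M-2)\le2n^M,
\]
since $M=O(L)$. As $t_0^2(m_0-j)/n\to t_0^2\gamma>R_1^2$, this proves \eqref{eq:claim}.

\medskip\noindent\textbf{Putting it together.} Expand a product of $l$ derivatives of $\mathcal Q$ into products of monomials, and apply \eqref{eq:claim} to each term. The product equals $\langle\mathcal U\rangle$ for some $\mathcal U$ with
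\[
\E|\mathcal U|\le C_\ell\Big(\kappa\eps\sqrt n\sum_{j\ge0}(R/R_1)^j+n^2(R/R_1)^L\Big)^l\le C_\ell'\kappa^l .
\]
In case (a), $\partial_z\E\mathsf e=-\frac12\dot{\mathcal Q}\,\E\mathsf e$. In case (b), $\mathcal Q$ is quadratic in $z$. So $\partial_z^\ell\E\mathsf e$ is $\E\mathsf e$ times a fixed linear combination of products of at least $\ell/2$ factors $\dot{\mathcal Q}$ or $\ddot{\mathcal Q}$. In either case the derivative of the characteristic function equals $\E[\mathcal U\mathsf e]$, with $\E|\mathcal U|$ bounded as in the statement.

The Gaussian density of the data is smooth in $z$ as an element of $L^1$. The derivatives of the law of $(\bY,\bZ A,\bZ\bZ\t)$ are therefore finite signed measures, and they are determined by their Fourier transforms. It follows that the corresponding derivative of $\Psi$ equals $\E[\mathcal U\phi]$, which proves the lemma. \qed

\section{Background Material on Harmonic Measure and Concentration}\label{app:background}
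\textbf{Harmonic measure.} For $\gamma\ge1$, let $h_\gamma$ be the bounded harmonic function on $\{|w-1|<\sqrt\gamma\}\setminus[0,1]$ with boundary values $1$ on the circle and $0$ on the slit. In the upper half of the disc,
\[
h_\gamma(w)=\Re I_\gamma(w-1)/I_\gamma(\sqrt\gamma).
\]
To check this, consider the differential $dx/\sqrt{x(x+1)(x+\gamma)}$. It is imaginary along $(-1,0)$, so the real part of $I_\gamma$ vanishes there. It is real along the rest of the diameter, so the real part extends harmonically by reflection. On $|x|=\sqrt\gamma$ we have $x(x+1)(x+\gamma)=x^2|x+1|^2$, so the differential is imaginary along the circle and the real part is constant. Thus $h_\gamma(\lambda)=\omega(\gamma,\lambda)$ for $1<\lambda\le1+\sqrt\gamma$. The two-constants theorem \citep[Theorem 4.3.7]{ransford1995} states that for such $\lambda$ and any polynomial $\psi$,
\begin{equation}\label{eq:twoconst}
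|\psi(\lambda)|\le\Big(\max_{[0,1]}|\psi|\Big)^{1-\omega}\Big(\max_{|w-1|=\sqrt\gamma}|\psi|\Big)^{\omega}.
\end{equation}

\medskip\noindent\textbf{Concentration.} We use the following consequences of standard inequalities \citep[Chapters 2 and 4--6]{vershynin2018}. Under Assumptions~\ref{ass:dim}, \ref{ass:random} and \ref{ass:eig}, for deterministic unit vectors $a,b$ and every batch $l$,
\begin{equation}\label{eq:conc}
a\t(\hat\Sigma_l-\Sigma)b\prec\eps,\qquad \max_{|J'|\le2s}\big\|(\hat\Sigma_l-\Sigma)_{J'J'}\big\|\prec r .
\end{equation}
The first bound is Bernstein's inequality. The second follows from that inequality by a union bound over a net of $(Cp)^{2s}$ sparse unit vectors. The Hanson--Wright inequality implies that $Y_i\t MY_i-\tr M$ has $L^\nu$ norm at most $C_\nu\|M\|_F$ for a deterministic matrix $M$. If $P_t$ is a uniformly random projection of rank $h_tm$ in $\R^m$, with $m\asymp n$, then concentration on the sphere and polarization give
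\begin{equation}\label{eq:haar}
a\t P_tb=h_t\,a\t b+O_\prec(\eps\|a\|\|b\|)
\end{equation}
for vectors $a,b$ independent of $P_t$.

\medskip\noindent\textbf{Lindeberg replacement.} Let $\ell$ be fixed. Suppose $|\Psi|\le1$ on $\R$, and suppose that on $[-L,L]$ we have $|\Psi^{(j)}|\le1$ for $j<\ell$ and $|\Psi^{(\ell)}|\le n^{-2}$. Let $\zeta$ and $\zeta'$ have the same first $\ell$ moments, with $\E e^{|\zeta|}+\E e^{|\zeta'|}\le C$. Then
\begin{equation}\label{eq:swap}
|\E\Psi(\zeta)-\E\Psi(\zeta')|\lesssim n^{-2}.
\end{equation}
Indeed, the Taylor polynomial of $\Psi$ at $0$ of degree $\ell-1$ has the same mean under both laws. The remainder is $O(n^{-2}|z|^\ell)$ on $[-L,L]$ and $O(|z|^\ell)$ elsewhere, and the second region contributes $O(e^{-L/2})$ to each mean.

\end{document}
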